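\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Rates for the Multivariate Cluster Elastic Net\\ with Unknown Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate cluster elastic net of Price and Sherwood combines a lasso penalty with a penalty that fuses the fitted values of clustered responses. Their error bound requires known clusters and vanishing fusion, and it has the same order as the bound for separate lasso fits. We show that this order cannot be improved in the worst case while all responses share one lasso parameter. Once that parameter is scaled with the cluster size, the squared error with \emph{estimated} clusters is at most of order $h_Q^2+\sigma^2\{Qs\log(ep/s)+r\log(eQ)\}/n$, for all $Q$ at once. Here $r$ is the number of responses, $s$ is the sparsity of each response, and $h_Q$ is the distance from the true means to a matrix with $Q$ distinct columns. No separation, balance or shared support is assumed, and we prove a matching minimax lower bound. We then add a convex projection to the two-step algorithm and obtain a global guarantee in polynomial time. For each fixed integer $d\ge1$ its stochastic term is $\sigma^2Q^{1/d}(r+sr^{1-1/(2d)})/n$ up to logarithms. Under the bipartite planted clique conjecture, the term $Qs\sqrt r$ obtained for $d=1$ is necessary up to logarithms.
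\end{abstract}

\section{Introduction}

Suppose that $r\ge2$ responses and $p\ge2$ predictors are recorded on $n$ units and stored in $Y\in\Real^{n\times r}$ and a fixed matrix $X\in\Real^{n\times p}$. We work with the linear model
\begin{equation}\label{model}
Y=XB^*+E,\qquad B^*=(\beta_1^*,\ldots,\beta_r^*)\in\Real^{p\times r},
\end{equation}
where each $\beta_l^*$ has at most $s$ nonzero entries and the errors are sub-Gaussian with scale $\sigma$. The columns of $Y$, $E$ and $X$ are written $y_l$, $\epsilon_l$ and $X_j$. All norms $\|\cdot\|_q$ and inner products are entrywise. We abbreviate
\[
\Lambda=s\log(ep/s),\qquad \xi=\log(rp).
\]

\citet{ps} introduced the multivariate cluster elastic net (MCEN), which carries the cluster elastic net of \citet{witten} from predictors to responses. Their main theorem bounds the squared error by a constant times $\sigma^2s_{\rm tot}\xi/n$, where $s_{\rm tot}\le rs$ counts the nonzero entries of $B^*$. It assumes that the clusters are known, that responses in a cluster share a support, and that the fusion parameter is $O(\sqrt{\xi/n})$. Separate lasso fits obey the same bound. The theorem therefore shows no gain from clustering, and it does not cover estimated clusters.

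We remove these restrictions and determine the gain. When the coefficients are equal within $Q$ unknown clusters, the product $rs$ is replaced, up to logarithms, by the sum $Qs+r$. Two changes to the method are involved: the lasso parameter depends on the size of the cluster, and partitions are compared by their residual sum of squares. We prove that the first change is necessary.

Several other methods share information across responses. \citet{minpen} obtained lasso-type rates for a penalty that learns the relationships between responses. The group lasso has rate $\sigma^2s(r+\log p)/n$ under a common support \citep{lounici}, which still contains $rs$. \citet{lili} proved minimax rates for pairwise fusion when few coefficients deviate from a common value. Sparse reduced-rank estimators \citep{bunea,mamasun} apply to clustered coefficients, but their rates contain the term $\sigma^2Qr/n$. Pooled rates with unknown clusters were obtained by \citet{duan}, \citet{chen} and \citet{zhu} under conditions that allow the partition to be recovered. Our bounds also hold when recovery is impossible.

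The closest work on rates is that of \citet{gao} and \citet{klopp} on structured matrices, where $r\log Q$ appears as the cost of unknown labels, and that of \citet{yao} on jointly sparse mixtures. Upper bounds of our form can be derived from the model selection theory of \citet{birge} for estimators that search over both partitions and supports. We show that convex MCEN fits attain the rate under a restricted eigenvalue condition for single responses. Our lower bound includes the variation within clusters and holds for every normalized design.

The closest work on computation concerns directly observed mixtures. \citet{loffler} and \citet{even} studied means with a common sparse support, and identified a squared separation of $s/\sqrt r$ as a barrier for efficient clustering. \citet{hopkins} and \citet{kothari} used sum-of-squares moment certificates to reduce the dependence on $Q$ to a small power, with a number of samples polynomial in the dimension. We combine such certificates with the entrywise relaxation of sparsity of \citet{daspremont}. The resulting algorithm allows a general design, supports that vary with the response, and clusters that are only approximate. Its error depends on $p$ only through logarithms. We know of no earlier polynomial-time bound for this model that is polynomially smaller than both $rs$ and $Qr$ without a condition on signal strength.

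Section 2 defines the estimator and gives the statistical results. Section 3 presents the algorithm, its guarantee and a computational lower bound. Section 4 lists what remains open. All proofs are in the appendix.

\section{Least Squares Model}

\subsection{Method}

Let $D=(D_1,\ldots,D_{|D|})$ be a partition of $\{1,\ldots,r\}$. Let $P_D\in\Real^{r\times r}$ be the orthogonal projection for which $BP_D$ replaces each column of $B$ by the average over its cluster, and put $P_D^\perp=I_r-P_D$. Given $\gamma\ge0$ and lasso parameters $\delta_q$, let $\bar B_D$ be any minimizer of
\begin{equation}\label{fit}
\frac1{2n}\|Y-XB\|_2^2+\sum_q\delta_q\sum_{l\in D_q}\|\beta_l\|_1
+\frac{\gamma}{2n}\sum_q\frac1{|D_q|}\sum_{l,m\in D_q}\|X(\beta_l-\beta_m)\|_2^2 .
\end{equation}
The last term equals $\gamma\|XBP_D^\perp\|_2^2/n$. With $\delta_q\equiv\delta$ this is the objective of \citet{ps}. The problem is convex and splits into one MCEN problem for each cluster.

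For unknown clusters, put $w(m)=\Lambda+m\log(er/m)$ and take
\begin{equation}\label{tuning}
\delta_q=24\sigma\sqrt{\frac{w(|D_q|)}{ns|D_q|}},\qquad \gamma\ge\gamma_0=r(n+\xi).
\end{equation}
The two terms of $w(m)$ pay for the support of a cluster and for its membership. Define $R(D)=\sigma^2n^{-1}\sum_qw(|D_q|)$. For a constant $\tau\ge0$ our estimator is
\begin{equation}\label{select}
\hat D\in\argmin_D\Big\{\frac1n\|Y-X\bar B_DP_D\|_2^2+\tau R(D)\Big\},\qquad \hat B=\bar B_{\hat D}.
\end{equation}
A distribution on $Q$ points has entropy at most $\log Q$, so
\begin{equation}\label{entropy}
R(D)\le\frac{\sigma^2}{n}\{Q\Lambda+r\log(eQ)\}\qquad\text{whenever }|D|\le Q .
\end{equation}

\subsection{Theoretical Results}

We do not assume that a true partition exists. The quality of a partition is measured by
\[
h(D)=n^{-1/2}\|XB^*P_D^\perp\|_2,\qquad h_Q=\min_{|D|\le Q}h(D).
\]
Our loss covers both prediction and estimation:
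\[
\Loss(B)=n^{-1}\|X(B-B^*)\|_2^2+\|B-B^*\|_2^2 .
\]
We use three assumptions.
\begin{enumerate}
\item[A1] $\|X_j\|_2^2\le n$ for every $j$.
\item[A2] $\Ex\exp\langle E,G\rangle\le\exp(\sigma^2\|G\|_2^2/2)$ for every $G\in\Real^{n\times r}$.
\item[A3] There are $\kappa\in(0,1]$ and sets $S_l\supseteq{\rm supp}(\beta_l^*)$ with $\max_l|S_l|=s\ge1$ such that, for every $l$,
\[
n^{-1}\|Xv\|_2^2\ge\kappa\|v\|_2^2\qquad\text{whenever }\|v_{S_l^c}\|_1\le3\|v_{S_l}\|_1 .
\]
\end{enumerate}
Assumption A1 is a normalization. Assumption A2 allows correlated responses; for example, it holds for independent $N(0,\Sigma)$ rows when $\Sigma\preceq\sigma^2I_r$. \citet{ps} assume only the marginal bound
\begin{equation}\label{marginal}
P(|\langle\epsilon_l,u\rangle|>t)\le2e^{-t^2/(2\sigma^2)}\qquad\text{for all }l\text{ and all unit vectors }u .
\end{equation}
That is enough for Theorem \ref{known}(i) below. It cannot give a gain from pooling, since it allows the responses in a cluster to be identical copies.

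Assumption A3 is a restricted eigenvalue condition for one lasso at a time \citep{bickel}. It follows from the condition of \citet{ps} on $I_r\otimes X$, read with the cone constant $3$. They print the constant $1$, but the theorem of \citet{negahban} used in their proof requires $3$. Their assumptions A4--A6 are not needed. Unless stated otherwise, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

We start with a given partition. Write $s_q=\max\{1,\max_{l\in D_q}|S_l|\}$ and $\omega=2\gamma/(1+2\gamma)$.

\begin{theorem}\label{known}
Assume A1 and A3. In each of the following cases, with probability at least $1-3/(rp)$,
\begin{equation}\label{knownbound}
\Loss(\bar B_D)\le C\Big\{\sum_q|D_q|s_q\delta_q^2+\omega^2h(D)^2\Big\}.
\end{equation}
\begin{enumerate}
\item[(i)] Under \eqref{marginal}, simultaneously for all $D$, all $\gamma\ge0$ and all $\delta_q\ge16\sigma\sqrt{\xi/n}$. Clusters whose true coefficients all vanish may be left out of the sum.
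\item[(ii)] Under A2, for a fixed $D$, all $\gamma\ge\gamma_0$ and all $\delta_q\ge16\sigma\sqrt{\xi/(n|D_q|)}$.
\end{enumerate}
\end{theorem}

Part (i) recovers the rate of \citet{ps}. In their notation, A4--A6 give $h(D)^2\le s_{\rm tot}\rho_{\max}\acute b^2$, and their restriction on $\gamma$ makes both terms $O(\sigma^2s_{\rm tot}\xi/n)$. Part (i) also covers any data-driven partition. With the smallest $\delta_q$ allowed in part (ii), the first term is of order $\sigma^2\xi\sum_qs_q/n$. The contribution of each cluster is thus divided by its size.

The next result shows that a common lasso parameter cannot deliver this gain in general, however the partition and the tuning parameters are chosen.

\begin{theorem}\label{common}
Let $X^TX=nI_p$, let $E$ have independent $N(0,\sigma^2)$ entries, and let $p\to\infty$ with $rs\le p^{1/3}$. There is a matrix $B^*$ with two distinct columns, supported on the same $s$ predictors, such that with probability tending to one
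\[
\|\bar B_D-B^*\|_2^2>\frac{\sigma^2rs\log p}{16n}
\]
simultaneously for all $D$, all $\gamma\ge0$ and all common values $\delta_q\equiv\delta\ge0$.
\end{theorem}

We now state the main theorem.

\begin{theorem}\label{main}
Assume A1--A3 and use the tuning \eqref{tuning}. There is a constant $\tau_0$, depending only on $\kappa$, such that the following statements hold together with probability at least $1-2/(rp)$.
\begin{enumerate}
\item[(i)] $\Loss(\bar B_D)\le C\{h(D)^2+R(D)\}$ for every partition $D$.
\item[(ii)] If $\tau\ge\tau_0$, then $\Loss(\hat B)\le C\tau\min_D\{h(D)^2+R(D)\}$. In particular,
\begin{equation}\label{mainbound}
\Loss(\hat B)\le C\tau\min_{1\le Q\le r}\Big[h_Q^2+\frac{\sigma^2}{n}\Big\{Qs\log\frac{ep}{s}+r\log(eQ)\Big\}\Big].
\end{equation}
\item[(iii)] If $\tau=0$ and \eqref{select} is restricted to $|D|\le Q$, then $\Loss(\hat B)$ is at most $C$ times the bracket in \eqref{mainbound} for that $Q$.
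\end{enumerate}
\end{theorem}

For the matrix of Theorem \ref{common}, the bound \eqref{mainbound} is of order $\sigma^2(s\log p+r)/n$, whereas the original estimator has error at least of order $\sigma^2rs\log(p)/n$. Taking $Q=r$ gives a bound of order $\sigma^2rs\xi/n$ when there is no cluster structure at all.

To assess optimality, let $\Theta(s,Q,h)$ be the set of matrices with $s$-sparse columns and $h_Q\le h$.

\begin{theorem}\label{lower}
Assume A1, let $E$ have independent $N(0,\sigma^2)$ entries, and let $s\le p/4$, $2\le Q\le r$ and $h\ge0$. There is a universal $c>0$ such that for every estimator $\tilde B$ there is a $B^*\in\Theta(s,Q,h)$ for which, with probability at least $1/10$,
\begin{equation}\label{lowerbound}
\|\tilde B-B^*\|_2^2\ge c\min\Big\{h^2+\frac{\sigma^2}{n}(Q\Lambda+r\log Q),\ \frac{\sigma^2}{n}r\Lambda\Big\}.
\end{equation}
\end{theorem}

Suppose A3 holds for all sets of size $s$. Then \eqref{mainbound} matches \eqref{lowerbound} whenever the first term attains the minimum. If $\log r\le\Lambda$, for example if $r\le p$, the two bounds match for all $Q\ge2$ and all $h$. The estimator $\hat B$ is then minimax up to a constant without knowledge of $Q$ or $h$.

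\section{Algorithm}

The search in \eqref{select} runs over all partitions. \citet{ps} avoid such a search by alternating between $k$-means and a convex fit. We keep both steps and add a third, which corrects the fitted values until the residuals look like noise in every sparse direction.

Fix an integer $d\ge1$. A pseudo-expectation $\pE$ is a linear functional on polynomials of degree at most $2d$ in $g\in\Real^n$ that satisfies $\pE1=1$ and is nonnegative on squares. Evaluation at a point is an example. Let $\K$ be the set of matrices with columns $y_l-\pE_lg$, where the pseudo-expectations $\pE_1,\ldots,\pE_r$ and some array $W\in(\Real^p)^{\otimes2d}$ satisfy
\[
\pE_l\|g\|_2^{2d}\le\{8\sigma^2(n+\xi)\}^d,\qquad \|W\|_\infty\le c_d(n\sigma^2)^d(\sqrt{r\xi}+\xi^d),
\]
and make
\begin{equation}\label{sos}
c_dr\sigma^{2d}\|Xv\|_2^{2d}+\langle W,v^{\otimes2d}\rangle-\sum_{l=1}^r\pE_l\langle g,Xv\rangle^{2d}
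\end{equation}
a sum of squares of polynomials in $v$. Here $c_d$ is a sufficiently large constant depending only on $d$.

These conditions form a bounded, strictly feasible system of linear matrix inequalities of size $r(n+p)^{O(d)}$. Hence $\K$ is compact and convex, and projection onto it is a semidefinite program. Given $Q\le r$, the algorithm is as follows.
\begin{enumerate}
\item Let $D^0$ be the partition into singletons. Set $F^0=X\bar B_{D^0}$, the fitted values of separate lassos tuned by \eqref{tuning}.
\item For $t=1,\ldots,T$, where $T=1+\lceil\log_2\log_2(2r)\rceil$:
\begin{enumerate}
\item Find $D^t$ with $|D^t|\le Q$ and $\|F^{t-1}P_{D^t}^\perp\|_2\le3\min_{|D|\le Q}\|F^{t-1}P_D^\perp\|_2$.
\item Compute $\bar B_{D^t}$ from \eqref{fit} with the tuning \eqref{tuning}.
\item Compute $F^t$ within distance $\sigma$ of the Euclidean projection of $X\bar B_{D^t}P_{D^t}$ onto $\K$.
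\end{enumerate}
\item Return $\bar B_{D^T}$.
\end{enumerate}
Step 2(a) asks for a $9$-approximation to Euclidean $k$-means, which can be found in polynomial time \citep{ahmadian}. For fixed $d$ the whole procedure therefore runs in polynomial time, even when $Q$ grows. Running times are counted in real arithmetic.

\begin{theorem}\label{algthm}
Assume A1--A3 and that the columns of $E$ are independent. With probability at least $1-3/(rp)$,
\[
\Loss(\bar B_{D^T})\le C\Big(h_Q^2+\frac{\sigma^2}{n}\Psi_d\Big),\qquad
\Psi_d=Q^{1/d}\log^2(2Q)\,r\Big\{1+s\Big(\frac{\xi}{r}\Big)^{1/(2d)}+\frac{s\xi}{r^{1/d}}\Big\},
\]
where $C$ depends only on $\kappa$ and $d$.
\end{theorem}

Consider exactly clustered coefficients. For $d=1$ we have $\Psi_1=Q\log^2(2Q)(r+s\sqrt{r\xi}+s\xi)$. If $Q\ge2$ is bounded and $r\ge s^2\xi$, this is the minimax rate up to a constant. If $Q$ grows and $r\ge(s\xi)^{2d}$, then $\Psi_d\le3rQ^{1/d}\log^2(2Q)$. With enough responses the algorithm thus comes within any fixed positive power of $Q$ of the minimax rate, and it improves on the term $Qr$ of reduced-rank methods.

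For smaller $r$, the term $Qs\sqrt r$ appears to be a price of efficient computation. We use the following form of the bipartite planted clique conjecture \citep{brennan}, in the same model of computation.
\begin{enumerate}
\item[H] Let $p,m\to\infty$ with $\log p\asymp\log m$, $s=o(\sqrt p)$ and $k=o(\sqrt m)$. Consider a $p\times m$ matrix of independent fair bits, and the same matrix with a uniformly chosen $s\times k$ submatrix set to one. No randomized polynomial-time test distinguishes the two with both error probabilities tending to zero.
\end{enumerate}

\begin{theorem}\label{hard}
Assume H. Let $n=p$ and $X=\sqrt nI_p$, and let $E$ have independent $N(0,\sigma^2)$ entries. Suppose $\log p\asymp\log r\to\infty$, $s/\log r\to\infty$, $s=o(\sqrt p)$ and $2\le Q\le\sqrt r$. If $\psi=o(Qs\sqrt r/\log r)$, then no randomized polynomial-time estimator $\tilde B$ satisfies
\[
\inf_{B^*\in\Theta(s,Q,0)}P\big(\|\tilde B-B^*\|_2^2\le\sigma^2\psi/n\big)\to1 .
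\]
\end{theorem}

In this range, Theorems \ref{lower} and \ref{hard} show that $\Psi_1$ is the best polynomial-time rate up to logarithms, conditionally on H, whenever $s\ge\sqrt r$ or $Q$ is bounded.

\section{Discussion}

Cluster fusion changes the order of the error, even when the clusters are unknown and cannot be recovered. For a bounded number of exact clusters, ignoring logarithms and the factor $\sigma^2/n$, the original estimator has worst-case rate $rs$. The minimax rate is $r+s$, and the rate $r+s\sqrt r$ is attainable in polynomial time.

Some questions remain. When $Q$ grows and $s<\sqrt r$, Theorems \ref{algthm} and \ref{hard} do not determine the best polynomial-time rate. The tuning \eqref{tuning} uses $\sigma$ and a sparsity bound $s$ for which A3 holds, and we have not optimized $\gamma_0$ or the dependence of the constants on $\kappa$. The semidefinite step is expensive for large $d$, so a cheaper correction would be useful. We have not treated binomial responses.

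\section*{Appendix}

Throughout the appendix we divide $X$, $Y$ and $E$ by $\sqrt n$ and keep their names. Then $\|X_j\|_2\le1$, the factors $1/n$ disappear from \eqref{fit}, $h(D)^2$, $\Loss$ and A3, and the noise scale is $\sigma_n=\sigma/\sqrt n$. For an integer $k\ge1$ define the norms
\[
N_k(v)=\big(\|Xv\|_2^2+\|v\|_1^2/k\big)^{1/2},\qquad N_k(B)=\Big\{\sum_lN_k(\beta_l)^2\Big\}^{1/2}.
\]
By convexity, averaging columns within clusters increases neither $N_k(B)$ nor $\|B\|_1$. For a set $A$ of responses, $B_A^*$ is the corresponding submatrix, $P$ averages its columns, $h_A=\|XB_A^*P^\perp\|_2$, and $\bar\epsilon_A$ is the average of the $\epsilon_l$ over $A$.

\section*{A.1. Proof of Theorem \ref{known}}

We begin with two deterministic lemmas.

\begin{lemma}\label{design}
Assume A1 and A3, and let $k\ge\max\{1,\max_{l\in A}|S_l|\}$.
\begin{enumerate}
\item[(a)] $\|v\|_1\le2(\|\beta_l^*+v\|_1-\|\beta_l^*\|_1)+3\sqrt{k/\kappa}\,\|Xv\|_2$ for all $l\in A$ and all $v$.
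\item[(b)] $N_k(B_A^*P^\perp)\le Ch_A$.
\item[(c)] If $k=1$, or $k=|S_l|$ for some $l\le r$, then $\kappa\|v\|_2^2\le N_k(v)^2$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $S=S_l$. By the triangle inequality,
\[
\|v\|_1-2(\|\beta_l^*+v\|_1-\|\beta_l^*\|_1)\le3\|v_S\|_1-\|v_{S^c}\|_1 .
\]
If the right side is positive, then A3 applies and bounds it by $3\sqrt{k/\kappa}\,\|Xv\|_2$.

(b) Take $l,l'\in A$, labelled so that $\|\beta_{l'}^*\|_1\le\|\beta_l^*\|_1$. Part (a) with $v=\beta_{l'}^*-\beta_l^*$ gives $N_k(v)^2\le(1+9/\kappa)\|Xv\|_2^2$. By convexity,
\[
N_k(B_A^*P^\perp)^2\le\frac1{|A|}\sum_{l,l'\in A}N_k(\beta_l^*-\beta_{l'}^*)^2\le2(1+9/\kappa)h_A^2 .
\]

(c) The case $k=1$ follows from $\|v\|_2\le\|v\|_1$. Otherwise let $\zeta$ be supported on $S=S_l$, with independent symmetric entries $\pm\|v\|_1/k$. Then $\|(v+\zeta)_S\|_1\ge\|v\|_1-\|v_S\|_1=\|v_{S^c}\|_1$, so A3 applies to $v+\zeta$. Hence
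\[
\kappa\|v\|_2^2\le\kappa\,\Ex\|v+\zeta\|_2^2\le\Ex\|X(v+\zeta)\|_2^2\le N_k(v)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{cluster}
Let $A$ and $k$ be as in Lemma \ref{design}, and put $m=|A|$ and $a=1+2\gamma$. Suppose that $\delta>0$ and that, for all $v$ and all $l\in A$,
\begin{equation}\label{noise}
|\langle\bar\epsilon_A,Xv\rangle|\le\frac{\delta\sqrt k}{8}N_k(v),\qquad
|\langle\epsilon_l,Xv\rangle|\le\frac\delta8\big(\|v\|_1+\sqrt{ka}\,\|Xv\|_2\big).
\end{equation}
Then every minimizer $\bar B$ of $\frac12\|Y_A-XB\|_2^2+\gamma\|XBP^\perp\|_2^2+\delta\|B\|_1$ satisfies
\[
N_k(\bar B-B_A^*)\le C\eta,\qquad\text{where }\eta=\delta\sqrt{km}+\omega h_A .
\]
\end{lemma}

\begin{proof}
We drop the subscript $A$ from matrices. As in \citet{ps}, we compare $\bar B$ with $\acute B=B^*-\omega B^*P^\perp$. Put $\Delta=\bar B-\acute B$, $V=\bar B-B^*$ and $z^2=\|X\Delta P\|_2^2+a\|X\Delta P^\perp\|_2^2$.

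Since $2\gamma(1-\omega)=\omega$, the quadratic part of the objective has gradient $-X^TE$ at $\acute B$. Also $\acute B=(1-\omega)B^*+\omega B^*P$, so $\|\acute B\|_1\le\|B^*\|_1$. Optimality of $\bar B$ gives
\begin{equation}\label{basic}
z^2/2\le\langle E,X\Delta\rangle+\delta(\|B^*\|_1-\|\bar B\|_1).
\end{equation}
Apply the first bound in \eqref{noise} to $\Delta P$ and the second to the columns of $\Delta P^\perp$. Since $\|\Delta P\|_1+\|\Delta P^\perp\|_1\le3\|\Delta\|_1$, we obtain
\[
\langle E,X\Delta\rangle\le\tfrac38\delta\|\Delta\|_1+\tfrac14\delta\sqrt{km}\,z .
\]
Summing Lemma \ref{design}(a) over the columns gives
\[
\|B^*\|_1-\|\bar B\|_1\le-\tfrac12\|V\|_1+C\sqrt{km}\,\|XV\|_2 .
\]
Because $V=\Delta-\omega B^*P^\perp$, we have $\|XV\|_2\le z+\omega h_A$, and Lemma \ref{design}(b) gives $\|V\|_1\ge\|\Delta\|_1-C\sqrt{km}\,\omega h_A$. Inserting these bounds in \eqref{basic} yields
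\[
z^2/2+\delta\|\Delta\|_1/8\le C\delta\sqrt{km}\,(z+\omega h_A).
\]
Thus $z\le C\eta$, and
\begin{equation}\label{total}
\|XV\|_2\le C\eta,\qquad \|\Delta\|_1\le C\sqrt{km}\,\eta .
\end{equation}

It remains to show that the $L_1$ error is not concentrated on a few responses. Let $b$ be the average column of $\bar B$. As $\|XBP^\perp\|_2^2=\min_{b'}\sum_l\|X(\beta_l-b')\|_2^2$, the $l$th column $\bar\beta_l$ of $\bar B$ minimizes
\[
\tfrac12\|y_l-X\beta\|_2^2+\gamma\|X(\beta-b)\|_2^2+\delta\|\beta\|_1 .
\]
The quadratic part has gradient $-X^T\epsilon_l$ at $b_l=(1-\omega)\beta_l^*+\omega b$. With $u=\bar\beta_l-b_l$, optimality and \eqref{noise} give
\[
\delta(\|\bar\beta_l\|_1-\|b_l\|_1)\le\langle\epsilon_l,Xu\rangle-\frac a2\|Xu\|_2^2\le\frac\delta8\|u\|_1+\delta^2k .
\]
Put $\nu_l=\|b_l-\beta_l^*\|_1$ and let $v_l$ be the $l$th column of $V$. Then
\[
\|\bar\beta_l\|_1-\|\beta_l^*\|_1\le\nu_l+\tfrac18(\|v_l\|_1+\nu_l)+\delta k,
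\]
and Lemma \ref{design}(a) implies
\begin{equation}\label{column}
\|v_l\|_1\le C(\nu_l+\delta k+\sqrt k\,\|Xv_l\|_2).
\end{equation}
The vector $b_l-\beta_l^*$ is the $l$th column of $\omega(\Delta P-B^*P^\perp)$, and each column of $\Delta P$ has $L_1$ norm at most $\|\Delta\|_1/m$. By \eqref{total} and Lemma \ref{design}(b), $\sum_l\nu_l^2\le Ck\eta^2$. Squaring and summing \eqref{column} gives $\sum_l\|v_l\|_1^2\le Ck\eta^2$. Together with \eqref{total}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}]
It suffices to verify \eqref{noise} for $A=D_q$, $k=s_q$ and $\delta=\delta_q$. The bound \eqref{knownbound} then follows from Lemmas \ref{cluster} and \ref{design}(c) by summing over $q$.

(i) By \eqref{marginal} and a union bound, $\|X^TE\|_\infty\le2\sigma_n\sqrt\xi\le\delta_q/8$ with probability at least $1-2/(rp)$. This implies both parts of \eqref{noise} for every $A$. If $B_A^*=0$, the objective at $B$ exceeds its value at zero by at least $7\delta_q\|B\|_1/8$, so that cluster is estimated exactly.

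(ii) By A2, $\bar\epsilon_A$ is sub-Gaussian with scale $\sigma_n/\sqrt{|A|}$. The same union bound gives the first part of \eqref{noise} for all $q$. For the second part, let $g\sim N(0,I_n)$ be independent of $E$. Then
\[
\Ex\exp\{\|\epsilon_l\|_2^2/(4\sigma_n^2)\}=\Ex\exp\{\langle\epsilon_l,g\rangle/(\sqrt2\sigma_n)\}\le\Ex\exp(\|g\|_2^2/4)=2^{n/2}.
\]
By Markov's inequality, with probability at least $1-1/(2rp)$,
\begin{equation}\label{norms}
\max_l\|\epsilon_l\|_2^2\le8\sigma_n^2(n+\xi).
\end{equation}
For $\gamma\ge\gamma_0$ the right side is at most $\delta_q^2s_qa/64$. The second part of \eqref{noise} now follows from the Cauchy--Schwarz inequality.
\end{proof}

\section*{A.2. Proof of Theorem \ref{common}}

\begin{proof}
By scaling, take $\sigma_n=1$, so that $G=X^TE$ has independent standard normal entries. Let $S=\{1,\ldots,s\}$. On $S$, let $\beta_1^*$ have entries $2p$ and let every other column have entries $p$. All remaining entries are zero. A subscript $S$ selects rows.

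Two events have probability tending to one. First, $\|G_S\|_2^2\le rs\log(p)/16$, by Markov's inequality. Second, at least $2p^{1/3}$ indices $j\notin S$ satisfy $|G_{j1}|\ge\sqrt{\log p}$, because their number is binomial with mean $p^{1/2-o(1)}$.

Work on these events with $p$ large. Suppose that $V=\bar B_D-B^*$ satisfies $\|V\|_2^2\le rs\log(p)/16$ for some $(D,\gamma,\delta)$. The optimality condition is
\begin{equation}\label{kkt}
V+2\gamma\bar B_DP_D^\perp+\delta\Gamma=G,
\end{equation}
where $\Gamma$ is a subgradient of $\|\cdot\|_1$ at $\bar B_D$. Since $\|V\|_2<p/4$, all entries of $\Gamma_S$ equal one. Each row of $\bar B_DP_D^\perp$ sums to zero, so summing the entries of \eqref{kkt} in the rows $S$ gives
\[
\delta rs\le\sqrt{rs}\,(\|G_S\|_2+\|V\|_2).
\]
Hence $\delta\le\frac12\sqrt{\log p}$.

If response $1$ is not alone in its cluster, then $\|B_S^*P_D^\perp\|_2\ge p/\sqrt2$. Multiplying the rows $S$ of \eqref{kkt} by $P_D^\perp$ gives $2\gamma(p/\sqrt2-p/4)\le\frac12\sqrt{rs\log p}$, so $2\gamma\le1$. If response $1$ is alone, the first column of $P_D^\perp$ is zero. Outside the rows $S$ we have $\bar B_D=V$. In both cases, therefore, the first column of \eqref{kkt} gives
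\[
\sum_{j\notin S}(G_{j1}-\delta\Gamma_{j1})^2\le4\|V\|_2^2\le\tfrac14rs\log p .
\]
The left side is at least $\frac12p^{1/3}\log p\ge\frac12rs\log p$, a contradiction.
\end{proof}

\section*{A.3. Proof of Theorem \ref{main}}

From now on $N=N_s$. The following lemma uses Maurey's sampling argument; see \citet{bellec} for a closely related bound.

\begin{lemma}\label{uniform}
Assume A1 and A2. With probability at least $1-2/(rp)$, the bound \eqref{norms} holds and, for every nonempty $A\subseteq\{1,\ldots,r\}$ with $m=|A|$ and every $v$,
\begin{equation}\label{unif}
|\langle\bar\epsilon_A,Xv\rangle|\le3\sigma_n\sqrt{w(m)/m}\,N(v),\qquad
|\langle E_A,XB_A^*P^\perp\rangle|\le2\sigma_n\sqrt{w(m)}\,h_A .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of sums of $s$ signed coordinate vectors, with repetition allowed. It is symmetric, and $|\mathcal U|\le\binom{2p+s-1}{s}\le(3ep/s)^s$. Put $x_m=\Lambda+2m\log(er/m)$, so that $2(\log|\mathcal U|+x_m)\le9w(m)$. For a fixed $A$, outside an event of probability $e^{-x_m}$,
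\[
\langle\bar\epsilon_A,Xu\rangle\le3\sigma_n\sqrt{w(m)/m}\,\|Xu\|_2\qquad\text{for all }u\in\mathcal U .
\]
Given $v\ne0$, draw $s$ independent vectors, each equal to $\|v\|_1{\rm sign}(v_j)$ times the $j$th coordinate vector with probability $|v_j|/\|v\|_1$. Their average $\tilde v$ is a positive multiple of an element of $\mathcal U$. It satisfies $\Ex\tilde v=v$ and $\Ex\|X\tilde v\|_2^2\le N(v)^2$. Averaging the last display over $\tilde v$, and repeating with $-v$, gives the first bound in \eqref{unif}.

Since $x_m\le2w(m)$, A2 shows that the second bound fails with probability at most $2e^{-x_m}$. Finally, $\Lambda\ge\log(ep)$ gives
\[
\sum_{m=1}^r\binom rme^{-x_m}\le e^{-\Lambda}\sum_{m=1}^r\Big(\frac{m}{er}\Big)^m\le\frac1{epr}\sum_{m\ge1}me^{-m}\le\frac1{epr}.
\]
The total failure probability, including that of \eqref{norms}, is at most $(3/e+1/2)/(rp)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
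Work on the event of Lemma \ref{uniform}. With the tuning \eqref{tuning} and $k=s$, the first bound in \eqref{unif} is the first part of \eqref{noise}. The second part follows from \eqref{norms}, because $\delta_q^2sa/64=9\sigma_n^2a\,w(m)/m\ge18\sigma_n^2\gamma_0$. Lemma \ref{cluster} thus applies to every cluster of every partition, and
\begin{equation}\label{allD}
N(\bar B_D-B^*)^2\le C\{h(D)^2+R(D)\}\qquad\text{for all }D .
\end{equation}
With Lemma \ref{design}(c), this proves (i).

Put $V=\bar B_D-B^*$ and $J(D)=\|Y-X\bar B_DP_D\|_2^2-\|E\|_2^2$. Since
\[
Y-X\bar B_DP_D=E+XB^*P_D^\perp-XVP_D,
\]
we have
\[
J(D)=h(D)^2+\|XVP_D\|_2^2+2\langle E,XB^*P_D^\perp\rangle-2\langle E,XVP_D\rangle .
\]
By \eqref{unif} and the Cauchy--Schwarz inequality over clusters, the two inner products are at most $2\sqrt{R(D)}\,h(D)$ and $3\sqrt{R(D)}\,N(V)$ in absolute value. Using \eqref{allD}, we find a constant $C_1$, depending only on $\kappa$, such that
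\[
\tfrac12h(D)^2-C_1R(D)\le J(D)\le C_1\{h(D)^2+R(D)\}\qquad\text{for all }D .
\]
The definition of $\hat D$ now gives, for every $D$ in the search,
\[
\tfrac12h(\hat D)^2+(\tau-C_1)R(\hat D)\le(C_1+\tau)\{h(D)^2+R(D)\}.
\]
For (ii), take $\tau_0=C_1+1$, apply (i) to $\hat D$, and use \eqref{entropy}. For (iii), take $\tau=0$, bound both $R(\hat D)$ and $R(D)$ by \eqref{entropy}, and again apply (i).
\end{proof}

\section*{A.4. Proof of Theorem \ref{lower}}

\begin{proof}
For $s\le p/4$ there are $J_0$ subsets of $\{1,\ldots,p\}$ of size $s$, with pairwise symmetric differences larger than $s/2$, such that $\log J_0\ge0.233\,s\log(p/s)\ge\Lambda/10$ \citep[Lemma 4.10]{massart}. Following the random sign device of \citet{verzelen}, choose on each subset a vector $v$ with entries $\pm s^{-1/2}$ and $\|Xv\|_2\le1$. This is possible because $\|Xv\|_2^2$ has mean at most one under random signs. The resulting vectors have squared distances at least $1/2$.

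Fix $2\le J\le J_0$, $1\le k\le r$ and $\mu^2\le\frac12\sigma_n^2\log J$. Draw $k$ columns of $B^*$ independently and uniformly from $J$ of these vectors, multiplied by $\mu$. Set the other columns to zero. Decode each of the $k$ columns of $\tilde B$ to its nearest candidate.

Consider one column and condition on the data in the others. Let $\hat\jmath$ be its decoded index. Write $P_j$ for the law of its data under candidate $j$, and $P_0$ for the law under a zero mean. The Cauchy--Schwarz inequality gives $P_j(\hat\jmath=j)\le e^{\mu^2/(2\sigma_n^2)}P_0(\hat\jmath=j)^{1/2}$. The average over $j$ is at most $J^{1/4}J^{-1/2}<0.85$.

The expected number of wrongly decoded columns is therefore at least $0.15k$, and with probability at least $1/10$ there are at least $k/20$ of them. Each contributes at least $\mu^2/8$ to the squared error. Hence some $B^*$ in the support of the prior has error at least $k\mu^2/160$ with probability at least $1/10$.

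We use three choices, each supported on $\Theta(s,Q,h)$:
\begin{enumerate}
\item $k=Q-1$, $J=J_0$ and $\mu^2=\frac12\sigma_n^2\log J$;
\item $k=r$, $J=\min(Q,J_0)$ and $\mu^2=\frac12\sigma_n^2\log J$;
\item if $h>0$, $k=r$, $J=J_0$ and $\mu^2=\min(h^2/r,\frac12\sigma_n^2\log J)$.
\end{enumerate}
The first two give at most $Q$ distinct columns, and the third gives $h_Q\le\|XB^*\|_2\le h$. Up to universal constants, the three lower bounds are $\sigma_n^2Q\Lambda$, $\sigma_n^2r\min(\log Q,\Lambda)$ and $\min(h^2,\sigma_n^2r\Lambda)$. Their maximum is at least one third of the minimum in \eqref{lowerbound}.
\end{proof}

\section*{A.5. Proof of Theorem \ref{algthm}}

In this section constants may also depend on $d$. The set $\K$ and the matrices $F^t$ are rescaled along with $Y$. Put $M=XB^*$.

\begin{lemma}\label{confidence}
With probability at least $1-1/(rp)$, the bound \eqref{norms} implies $M\in\K$. If $M,F\in\K$ and $G=M-F$ has columns $g_l$, then
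\begin{equation}\label{moments}
\sum_l\langle g_l,Xv\rangle^{2d}\le C\sigma_n^{2d}\{r+s^d(\sqrt{r\xi}+\xi^d)\}N(v)^{2d}\qquad\text{for all }v .
\end{equation}
\end{lemma}

\begin{proof}
Let $\pE_l$ be evaluation at $\epsilon_l$, and take
\[
W=\sum_l\big\{(X^T\epsilon_l)^{\otimes2d}-\Ex(X^T\epsilon_l)^{\otimes2d}\big\}.
\]
The rescaled polynomial \eqref{sos} is then $\sum_l\{c_d\sigma_n^{2d}\|Xv\|_2^{2d}-\Ex\langle\epsilon_l,Xv\rangle^{2d}\}$. \citet{dhpt} proved that there is a universal $C_0$ such that $(C_0d)^d\|u\|_2^{2d}-\Ex\langle\epsilon,u\rangle^{2d}$ is a sum of squares in $u$ for every centered sub-Gaussian vector $\epsilon$ of scale one. Thus \eqref{sos} is a sum of squares when $c_d$ is large.

Each entry of $W/\sigma_n^{2d}$ is a sum of $r$ independent centered variables, each obtained by centering a product of $2d$ sub-Gaussian variables of scale one. The summands therefore have bounded $\psi_{1/d}$ Orlicz norm. Such a sum exceeds $C(\sqrt{rx}+x^d)$ in absolute value with probability at most $2e^{-x}$ \citep[Theorem 3.1]{kuchi}. Taking $x=(2d+2)\xi$ and a union bound over the $p^{2d}$ entries proves the first claim.

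For any real $x_0$, the polynomial $x^{2d}-x_0^{2d}-2d\,x_0^{2d-1}(x-x_0)$ is nonnegative and univariate, so it is a sum of squares. Taking $x=\langle g,Xv\rangle$ and $x_0=\pE x$ shows that $\langle\pE g,Xv\rangle^{2d}\le\pE\langle g,Xv\rangle^{2d}$. Hence every $F\in\K$, with columns $f_l$, satisfies
\[
\sum_l\langle y_l-f_l,Xv\rangle^{2d}\le c_d\sigma_n^{2d}\big\{r\|Xv\|_2^{2d}+(\sqrt{r\xi}+\xi^d)\|v\|_1^{2d}\big\}.
\]
Apply this to $F$ and to $M$, and use Minkowski's inequality.
\end{proof}

\begin{lemma}\label{spanner}
Suppose $G$ satisfies \eqref{moments}. If $\Delta$ is the difference of two $p\times r$ matrices, each with at most $Q$ distinct columns, then
\[
\langle G,X\Delta\rangle\le C\sigma_n\sqrt{\Psi_d}\,N(\Delta).
\]
\end{lemma}

\begin{proof}
For each integer $j\ge1$, every metric space on $k$ points has a graph with $O(k^{1+1/j})$ edges in which path distances are at most $2j-1$ times the original distances \citep{althofer}. Apply this with $j=\lceil\log_2(2Q)\rceil$ to the at most $2Q$ distinct columns, in the metric induced by $N$.

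Let $u_1,\ldots,u_K$, with $K\le CQ$, be the edge differences normalized so that $N(u_i)=1$. Following a shortest path writes the $l$th column of $\Delta$ as $\Delta_l=\sum_i\alpha_{li}u_i$ with $\sum_i|\alpha_{li}|\le C\log(2Q)N(\Delta_l)$. By the Cauchy--Schwarz inequality,
\[
\langle G,X\Delta\rangle\le C\log(2Q)N(\Delta)\Big\{\sum_l\max_i\langle g_l,Xu_i\rangle^2\Big\}^{1/2}.
\]
By H\"older's inequality and \eqref{moments}, the sum in braces is at most
\[
r^{1-1/d}\Big\{\sum_i\sum_l\langle g_l,Xu_i\rangle^{2d}\Big\}^{1/d}
\le C\sigma_n^2Q^{1/d}r^{1-1/d}\big\{r^{1/d}+s(r\xi)^{1/(2d)}+s\xi\big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{algthm}]
Work on the events of Lemmas \ref{uniform} and \ref{confidence}, so that \eqref{allD} holds and $M\in\K$. Let $D^*$ attain $h_Q$. Write $P_*=P_{D^*}$, $P_t=P_{D^t}$, $H_t=h(D^t)$ and $U^2=h_Q^2+\sigma_n^2\Psi_d$. Since $Q\le Q^{1/d}r^{1-1/d}$, the bound \eqref{entropy} gives $R(D^t)\le CU^2$ for $t\ge1$.

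Step 2(a) and the triangle inequality give, for $t\ge0$,
\begin{equation}\label{kmeans}
H_{t+1}\le\|M-F^t\|_2+3\|F^tP_*^\perp\|_2\le4\|M-F^t\|_2+3h_Q .
\end{equation}
By \eqref{allD}, $\|M-F^0\|_2^2\le C\sigma_n^2rw(1)\le CrU^2$. Hence $H_1\le C\sqrt r\,U$.

For $t\ge1$, put $B^t=\bar B_{D^t}P_t$ and $\Delta=B^*P_*-B^t$. Then
\[
\Delta=B^*P_t^\perp-B^*P_*^\perp-(\bar B_{D^t}-B^*)P_t .
\]
Lemma \ref{design}(b) and \eqref{allD} give $N(\Delta)\le C(U+H_t)$.

Let $F$ be the exact projection of $XB^t$ onto $\K$, and put $G=M-F$. Because $\K$ is convex and contains $M$, we have $\langle XB^t-F,G\rangle\le0$. Lemma \ref{spanner} therefore gives
\[
\|G\|_2^2\le\langle M-XB^t,G\rangle=\langle MP_*^\perp,G\rangle+\langle X\Delta,G\rangle\le h_Q\|G\|_2+CU(U+H_t).
\]
Also $\|F^t-F\|_2\le\sigma_n\le CU$. Combining these bounds with \eqref{kmeans}, we get
\[
H_{t+1}^2\le C_2U(U+H_t)
\]
for some constant $C_2\ge1$.

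The numbers $\theta_t=\max\{1,H_t/(2C_2U)\}$ thus satisfy $\theta_{t+1}\le\sqrt{\theta_t}$. It follows that $\theta_T\le(C\sqrt r)^{1/\log_2(2r)}\le C$, so $H_T\le CU$. Theorem \ref{main}(i), applied to $D^T$, completes the proof.
\end{proof}

\section*{A.6. Proof of Theorem \ref{hard}}

\begin{proof}
Take $\sigma_n=1$, so that $Y=B^*+E$ with standard normal errors. Suppose the estimator exists. Put $\mu=(100\xi)^{-1/2}$, and choose an integer $k$ with $r^{1/4}\le k=o(\sqrt r)$ and $\psi=o(Qks\mu^2)$. We construct a test for the problem in H with $m=r-(Q-2)k\sim r$ columns.

First convert bits to Gaussian variables by the method of \citet{mawu}. Let $\phi$ be the standard normal density, and let $\phi_1$ be the $N(\mu,1)$ density conditioned on $(-\infty,1/(3\mu)]$. Then $\phi_1$ is within $(rp)^{-4}$ of $N(\mu,1)$ in total variation, and $\phi_1\le2\phi$. Replace each one by a draw from $\phi_1$ and each zero by a draw from $2\phi-\phi_1$, using rejection sampling. Fair bits become exactly standard normal.

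Next append $Q-2$ blocks of $k$ columns. Each block has standard normal noise, mean $\mu$ on its own independent uniform set of $s$ rows, and mean zero elsewhere. Permute the $r$ columns at random and compute $\tilde B$. For each column $l$, let $\hat S_l$ index the $s$ largest entries of $\tilde\beta_l$. The test rejects if, for some $l$, at least $k$ columns of the input contain at least $0.9s$ ones in the rows $\hat S_l$.

Under the null hypothesis, rejection requires an $s\times k$ submatrix with at least $0.9sk$ ones. By Hoeffding's inequality this has probability at most $p^sr^ke^{-0.32sk}\to0$.

Under the alternative, replacing $\phi_1$ by $N(\mu,1)$ on the planted entries changes the joint law of the constructed data and the blocks by $o(1)$ in total variation. After this replacement the data follow \eqref{model} with $B^*\in\Theta(s,Q,0)$, and the $Q-1$ nonzero blocks are exchangeable. Let $l$ be a uniformly chosen column of the block that came from the input. Given $B^*$ and $\tilde B$, it is uniform over all $(Q-1)k$ nonzero columns. Markov's inequality gives
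\[
P\big(\|\tilde\beta_l-\beta_l^*\|_2^2>s\mu^2/20\big)\le o(1)+\frac{20\psi}{(Q-1)ks\mu^2}\to0 .
\]
Pair each planted row missed by $\hat S_l$ with a distinct unplanted row in $\hat S_l$. Each pair contributes at least $\mu^2/2$ to the squared error. With probability tending to one, $\hat S_l$ therefore contains at least $0.9s$ planted rows, and the test rejects. This contradicts H.
\end{proof}

\end{document}
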